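# The Exact Rate of Weak Regret in Spectrum Monitoring against Adaptive Malicious Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrum monitor in a cognitive radio network watches $l$ of $K$ channels and pays $c$ whenever it retunes a radio. If the $M$ malicious users can see where the radios were in the previous timeslot, sublinear weak regret is impossible. We ask how much regret is unavoidable. Let $\mu$ be the expected reward for monitoring an attacked channel, and let $m=\min\{M,K-l\}$. We prove that the minimax weak regret over $T$ timeslots is $\rho T+o(T)$, where

$$\rho=\max_{n\in\{m,\dots,K-l\}}\ \frac{l}{l+n}\,\min\{cn,\ \mu m\}.\tag{1}$$

As a function of $c$, this rate is a staircase. The remainder is $\Theta(\sqrt T)$ inside each rising segment, $\Theta(T^{2/3})$ on each flat segment between them, and $O(\ln^2T)$ on the top step. Its exponent therefore alternates between $1/2$ and $2/3$ as switching becomes more expensive. The rate $\rho$ is attained even by an algorithm that knows neither the number of malicious users nor the detection probability.

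## I. Introduction

Dynamic spectrum access lets secondary users occupy idle licensed channels. It also gives malicious users (MUs) opportunities to transmit without authorization. A monitor with a few radios cannot watch every channel, and moving a radio has a cost. Li et al. [1] formulated this problem as an adversarial bandit with switching costs. Their framework, SpecWatch, holds each choice of channels for a batch of timeslots and obtains weak regret $O(T^{2/3})$ against oblivious MUs.

Their threat model also includes adaptive MUs, who know all past actions of the monitor, and the same bound is stated for them. With the usual counterfactual benchmark, that extension fails, because the MUs can avoid the monitored channels after the first timeslot of each batch. It is folklore that adaptive adversaries force linear regret under switching costs [2].

This does not tell the monitor what to do against such users. Two features of the model in [1] suggest a sharper question. Each MU attacks only one channel at a time, and retuning may cost much less than a detection is worth. *How much weak regret per timeslot can $M$ adaptive users force on $l$ radios, and how quickly can the monitor approach that rate?*

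Formula (1) has a simple interpretation. Suppose that the MUs spread their attacks evenly over $l+n$ channels. The monitor can hop among these channels at a cost of $cln/(l+n)$ per timeslot, or stay still and concede $\mu lm/(l+n)$. The main difficulty is to prove that no uneven or changing attack does better, even though the monitor sees only its own detections.

Our contributions are as follows.

1. We determine the minimax rate of weak regret for all numbers of channels, radios and MUs, all detection probabilities, and all per-radio switching costs.
2. We prove matching bounds on the remainder on the rising and flat segments, with finitely many exceptional costs when detection is perfect. On the top step we prove a polylogarithmic bound.
3. We design a framework, StepWatch, that attains the optimal rate without knowledge of $M$ or the detection probability.
4. We show that every algorithm with $o(T)$ switches suffers the top rate of the staircase, however small $c$ is.

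## II. Related Work

### A. Spectrum Monitoring Problem

Arora et al. [3] modeled channel selection as a stochastic bandit, and Le et al. [4] added switching costs. We use the adversarial model of Li et al. [1], with the per-radio cost and constant detection probability of their simulations.

Inspection with movement costs has also been studied as a stochastic game [5]. Tsodikovich et al. [6] proved that the value of a repeated zero-sum game is concave and piecewise linear in the switching cost. Weak regret contains a maximum taken in hindsight, so it is not a sum of stage payoffs. The rate (1) is in general not concave.

### B. Multi-armed Bandit Problem

Against oblivious adversaries, batching EXP3 [7] gives regret $O(T^{2/3})$ under switching costs [8]. Dekel et al. [9] proved that the exponent is optimal, and Gan [10] recently determined the logarithmic factor. Dong and Tan [11] studied several plays per round.

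For adaptive adversaries, Altschuler and Talwar [2, Appendix A] record the two-action argument for linear regret. Our linear lower bound extends it. A recent preprint [12] derives continuum limits for the experts problem with switching costs, against an adversary that may reward all experts other than the one just held. This corresponds to $l=1$ and $M\ge K-1$, with full information. There (1) reduces to $\min\{c,\mu\}(1-1/K)$, and we claim no novelty for the rate in that case. To our knowledge, the general rate and the alternating remainder are new.

Our algorithms use three known ideas:

- We let an online learner choose the comparator, as in approachability [13], [14].
- We estimate rewards by implicit exploration [15].
- We learn only in randomly selected timeslots, as in label-efficient prediction [16].

The distinction between free and costly information, which produces the exponents $1/2$ and $2/3$, is familiar from partial monitoring [17].

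## III. System Model and Problem Statement

There are $K$ channels, $T$ timeslots, $M\ge1$ MUs, and a monitor with $l$ radios, where $1\le l<K$. A *strategy* is a set of $l$ channels, and $\mathcal S$ is the set of strategies. We identify sets with their indicator vectors. The convex hull of $\mathcal S$ is

$$\mathcal P=\Big\{w\in[0,1]^K:\sum_k w_k=l\Big\},$$

so every point of $\mathcal P$ is the mean of a random strategy.

The monitor starts from a fixed strategy $X_0$. In timeslot $t$ it selects $X_t\in\mathcal S$ and pays $c|X_t\setminus X_{t-1}|$, where $c>0$.

**Threat Model:** At the same time, the MUs select a set $A_t$ of at most $M$ channels to attack. They may use the entire past, but not the monitor's random choices in timeslot $t$. Misuse on each channel in $A_t\cap X_t$ is detected independently with probability $p\in(0,1]$ and earns reward $r>0$. The monitor observes only the vector $y_t\in\{0,1\}^K$ of detections.

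Write $\mu=rp$, and let $V=\sum_t|X_t\setminus X_{t-1}|$ be the number of retunings. The *weak regret* is

$$R=\mu\max_{s\in\mathcal S}\sum_{t=1}^T\langle s-X_t,A_t\rangle+cV.$$

As in [7], a fixed strategy is credited for its channels whether or not they were monitored. We credit each attacked channel with its expected reward. Using realized detections on all channels would change $\mathbb E R$ by $O(\sqrt T)$, and would change nothing when $p=1$.

**Problem Statement:** Determine $R_T^*=\inf\sup\mathbb E R$, where the infimum is over monitoring algorithms and the supremum is over adaptive MUs. All asymptotic statements are for $T\to\infty$, with constants depending on $K,l,M,r,p,c$.

Put $N=K-l$ and $m=\min\{M,N\}$. We call the cost $c$ *saturated* if $c\ge\mu$. We call it *flat* if

$$\frac{\mu m}{n}<c\le\frac{\mu m}{n-1}\cdot\frac{l+n-1}{l+n}\quad\text{for some }n\in\{m+1,\dots,N\}.\tag{2}$$

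These are $N-m$ disjoint intervals in $(0,\mu)$, separated by gaps. All other costs are *rising*.

**Theorem 1.** *Let $\rho$ be given by (1). Then $R_T^*\ge\rho T$ for every $T$, and the following hold.*

1. *For rising costs, $R_T^*-\rho T=O(\sqrt T)$. This order is exact, except possibly when $p=1$ and $c=\mu m/n$ for some $n\in\{m+1,\dots,N\}$.*
2. *For flat costs, $R_T^*-\rho T=\Theta(T^{2/3})$.*
3. *For saturated costs, $R_T^*-\rho T=O(\ln^2T)$.*

The upper bounds are Corollary 1 and Theorem 4. The lower bounds are Theorems 5–7.

For $0\le n\le N$, define the price of hopping and the price of staying by

$$u_n=\frac{cln}{l+n},\qquad d_n=\frac{\mu lm}{l+\max\{m,n+1\}}\ \ (n<N),\qquad d_N=0.$$

**Lemma 1.** *We have $\min\{u_n,d_{n-1}\}\le\rho$ for $1\le n\le N$. If $c\ge\mu$, then $\rho=\mu lm/(l+m)$. If $c<\mu$ and $n^*=\min\{N,\lfloor\mu m/c\rfloor\}$, then $\rho=\max\{u_{n^*},d_{n^*}\}$, and $c$ is flat exactly when $u_{n^*}\le d_{n^*}$.*

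*Proof.* For $n\ge m$, the number $\min\{u_n,d_{n-1}\}$ is the $n$-th term of (1). For $n<m$, we have $u_n\le u_m$ and $d_{n-1}=d_{m-1}$. This proves the first claim.

The $n$-th term of (1) equals $u_n$ when $cn\le\mu m$ and equals $d_{n-1}$ when $cn\ge\mu m$. Since $u_n$ increases and $d_n$ does not, both formulas for $\rho$ follow. Finally, $u_{n^*}\le d_{n^*}$ requires $n^*<N$ and then rearranges to (2) with $n=n^*+1$. Conversely, (2) implies $n^*=n-1$ and $u_{n^*}\le d_{n^*}$. ∎

We will use the following consequence of Freedman's inequality [18]. Let $\xi_1,\dots,\xi_t$ be martingale differences with $|\xi_i|\le a$ whose conditional variances sum to at most $v$. For $0<\lambda\le v/a$,

$$\Pr\Big[\max_{j\le t}\Big|\sum_{i\le j}\xi_i\Big|\ge\lambda\Big]\le2e^{-\lambda^2/(4v)}.\tag{3}$$

In Sections IV–VI, $\mathbb E_t$ denotes expectation given $A_t$ and everything before timeslot $t$.

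## IV. Spectrum Monitoring Framework

StepWatch maintains a vector $w\in\mathcal P$ that competes with the best fixed strategy. Sampling from $w$ in every timeslot may cost too much. We therefore split $w$ at a threshold. The monitor follows the part above the threshold by hopping and concedes the part below it.

### A. Framework Design

**Splitting the Weights.** Fix $w\in\mathcal P$ and $n\in\{0,\dots,N\}$. Let the *window* $W$ consist of the $l+n$ channels with the largest $w_k$. Set

$$\theta=\max_{k\notin W}w_k,\qquad b_k=\min\{w_k,\theta\},\qquad \alpha=\frac1l\sum_kb_k\in[0,1],$$

with $\theta=0$ if $n=N$. Choose $x\in\mathcal P$, supported on $W$, such that

$$x_k=1\quad\text{or}\quad(1-\alpha)x_k\ge w_k-b_k\qquad\text{for every }k.\tag{4}$$

Such an $x$ exists. The vector $w-b$ is supported on $W$ and has sum $(1-\alpha)l$. If $\alpha<1$, start from $\min\{1,(w_k-b_k)/(1-\alpha)\}$ and raise coordinates in $W$ until the sum is $l$. If $\alpha=1$, any $x\in\mathcal P$ supported on $W$ works. All choices follow a fixed deterministic rule.

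Call a strategy $s$ *admissible* if $\{k:x_k=1\}\subseteq s\subseteq W$. A random strategy with mean $x$ is almost surely admissible.

**Choosing Strategies and Updating Weights.** The framework takes a probing rate $\gamma\in(0,1]$ and a sequence $n_t$. Each $n_t$ is determined before timeslot $t$, and the sequence may change only immediately after a probe.

> **Framework StepWatch.** Set $\eta=\sqrt{\gamma\ln K/(KT)}$ and $I_0=1$. For $t=1,\dots,T$:
>
> 1. Let $P_t(s)\propto\exp\big(-\eta\sum_{i<t}\langle s,\hat h_i\rangle\big)$ on $\mathcal S$, and let $w_t=\sum_sP_t(s)s$.
> 2. Compute $b_t,\alpha_t,x_t$ from $(w_t,n_t)$. Draw an independent $I_t\sim\mathrm{Bernoulli}(\gamma)$.
> 3. If $I_t=1$, *probe*: draw $X_t$ from $P_t$.
> 4. If $I_t=0$ and $I_{t-1}=1$, draw $X_t$ with mean $x_t$.
> 5. If $I_t=I_{t-1}=0$, keep $X_t=X_{t-1}$ with probability $\alpha_t$, and otherwise draw $X_t$ with mean $x_t$.
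> 6. Set $\hat h_{t,k}=I_tX_{t,k}(1-y_{t,k})/(\gamma w_{t,k}+\eta)$ for every $k$.

The split changes only after probes. By induction, $X_{t-1}$ is admissible for timeslot $t$ whenever $I_{t-1}=0$.

### B. Performance Analysis

We first analyze the split (Lemma 2) and the weights (Lemma 3), and then combine them (Lemma 4).

**Lemma 2.** *Let $s$ be admissible, let $q=\alpha s+(1-\alpha)x$, and let $|A|\le M$. Then:*

- *(a) $|\langle w-x,v\rangle|\le\alpha l$ for all $v\in[0,1]^K$;*
- *(b) $c(l-\|x\|_2^2)\le u_n$;*
- *(c) $\langle w-q,A\rangle\le\langle b,A\setminus s\rangle$;*
- *(d) $\mu\langle b,A\setminus s\rangle\le\alpha d_n$.*

*Proof.* (a) By (4), $w-x\le b$. The coordinates of $w-x$ sum to zero, so its positive and negative parts each have sum at most $\alpha l$.

(b) The Cauchy–Schwarz inequality gives $\|x\|_2^2\ge l^2/(l+n)$.

If $n=N$, then $b=0$ and $q=x=w$, so (c) and (d) hold. Assume $n<N$. Then $b$ equals $\theta$ on $W$ and on at least one other channel, so

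$$\alpha l\ge(l+n+1)\theta.\tag{5}$$

(c) If $k\notin s$, then $x_k<1$, and (4) gives $w_k-q_k\le b_k$. If $k\in s$ and $x_k=1$, then $q_k=1\ge w_k$. If $k\in s$ and $x_k<1$, then $q_k\ge\alpha+w_k-\theta\ge w_k$ by (4) and (5).

(d) Put $e=\langle b,A\setminus s\rangle$. Since $|A\setminus s|\le m$, we have $\theta\ge e/m$. By (5), $\alpha l\ge(l+n+1)e/m$. Since $s\subseteq W$, also $\alpha l\ge l\theta+e\ge(l+m)e/m$. These two bounds give (d). ∎

From now on, write $B=l\sqrt{KT\ln K/\gamma}$ and $\kappa=l(\mu+6c)$.

**Lemma 3.** *Against any adaptive MUs,*

$$\mu\,\mathbb E\max_{s\in\mathcal S}\sum_t\langle s-w_t,A_t\rangle\le4rB,\qquad \mathbb E\sum_{t<T}\langle w_t-w_{t+1},X_t\rangle\le B.$$

*Proof.* The first part adapts [15]. Let $h_{t,k}=1-pA_{t,k}$. The numerator of $\hat h_{t,k}$ is conditionally Bernoulli with mean $\gamma w_{t,k}h_{t,k}$. Hence

$$\mathbb E_t\langle w_t,h_t-\hat h_t\rangle\le\frac{\eta K}{\gamma},\qquad \mathbb E_t\sum_kw_{t,k}\hat h_{t,k}^2\le\frac K\gamma.\tag{6}$$

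Apply $e^{z/(1+z)}\le1+z$ with $z=\eta/(\gamma w_{t,k})$. It gives $\mathbb E_te^{\eta\hat h_{t,k}}\le1+\eta h_{t,k}\le e^{\eta h_{t,k}}$. Thus $\mathbb E\exp\big(\eta\sum_t(\hat h_{t,k}-h_{t,k})\big)\le1$. Summing over $k$ and using Jensen's inequality,

$$\mathbb E\max_k\sum_t(\hat h_{t,k}-h_{t,k})\le\frac{\ln K}{\eta}.\tag{7}$$

We have $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\langle s,\hat h_t\rangle^2\le l\sum_{k\in s}\hat h_{t,k}^2$. So in timeslot $t$ the logarithm of the total strategy weight increases by at most

$$-\eta\langle w_t,\hat h_t\rangle+\frac{\eta^2l}2\sum_kw_{t,k}\hat h_{t,k}^2.$$

It starts at $\ln|\mathcal S|\le l\ln K$ and ends at no less than $-\eta\sum_t\langle s,\hat h_t\rangle$, for every $s$. Therefore

$$\max_s\sum_t\langle w_t-s,\hat h_t\rangle\le\frac{l\ln K}\eta+\frac{\eta l}2\sum_{t,k}w_{t,k}\hat h_{t,k}^2.$$

Combine this with (6), (7), and $l\ln K/\eta=l\eta KT/\gamma=B$. We obtain $\mathbb E\max_s\sum_t\langle w_t-s,h_t\rangle\le4B$. The first claim follows because $\langle w_t-s,h_t\rangle=p\langle s-w_t,A_t\rangle$.

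The total weight never increases, so $P_{t+1}(s)\ge P_t(s)(1-\eta\langle s,\hat h_t\rangle)$. Consequently,

$$\langle w_t-w_{t+1},X_t\rangle=\sum_s\big(P_t(s)-P_{t+1}(s)\big)|s\cap X_t|\le l\eta\langle w_t,\hat h_t\rangle.$$

The expected sum of the right side is at most $l^2\eta T\le B$. ∎

**Lemma 4.** *Let $D_t=(1-I_{t-1})\,\mu\langle b_t,A_t\setminus X_{t-1}\rangle$. Against any adaptive MUs, $0\le D_t\le\alpha_td_{n_t}$, and*

$$\mathbb ER\le\mathbb E\sum_t\big[(1-\alpha_t)u_{n_t}+D_t+\gamma\kappa\alpha_t\big]+(4r+c)B+\kappa.$$

*Proof.* The bound on $D_t$ is Lemma 2(d). Define the affine function

$$F_t(v)=\mu\langle w_t-v,A_t\rangle+c\big(l-\langle v,X_{t-1}\rangle\big)+c\langle x_t,X_{t-1}-v\rangle.$$

Then

$$R=\mu\max_s\sum_t\langle s-w_t,A_t\rangle+\sum_tF_t(X_t)+c\sum_t\langle x_t,X_t-X_{t-1}\rangle.\tag{8}$$

By Lemma 3, the first term has expectation at most $4rB$.

For the second term, we evaluate $F_t$ at the conditional means of $X_t$ in Lines 3, 4 and 5. Drop the subscript $t$, and put $s=X_{t-1}$ and $q=\alpha s+(1-\alpha)x$. Lemma 2 and $u_n\le cl$ give

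$$\begin{aligned}
F(w)&=c(l-\|x\|_2^2)+c\langle x-w,s+x\rangle&&\le(1-\alpha)u_n+3cl\alpha,\\
F(x)&=c(l-\|x\|_2^2)+\mu\langle w-x,A\rangle&&\le(1-\alpha)u_n+(\mu+c)l\alpha,\\
F(q)&=(1-\alpha)c(l-\|x\|_2^2)+\mu\langle w-q,A\rangle&&\le(1-\alpha)u_n+D.
\end{aligned}$$

The last line is used only when $I_{t-1}=0$, so that $s$ is admissible. It follows that

$$\mathbb E_tF_t(X_t)\le(1-\alpha_t)u_{n_t}+D_t+3cl\gamma\alpha_t+(\mu+c)lI_{t-1}\alpha_t.\tag{9}$$

For the third term, we sum by parts. If $I_t=0$, then $x_{t+1}=x_t$ and $w_{t+1}=w_t$. If $I_t=1$, we apply Lemma 2(a) at times $t$ and $t+1$. This yields

$$\begin{aligned}
\sum_t\langle x_t,X_t-X_{t-1}\rangle&\le l+\sum_{t<T}\langle x_t-x_{t+1},X_t\rangle\\
&\le l+\sum_{t<T}\big[lI_t(\alpha_t+\alpha_{t+1})+\langle w_t-w_{t+1},X_t\rangle\big].
\end{aligned}\tag{10}$$

Finally, $\alpha_t$ is constant from a timeslot with $I_{t-1}=1$ through the next probe. Hence

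$$\sum_{t=1}^TI_{t-1}\alpha_t\le1+\sum_{t=1}^TI_t\alpha_t,\qquad\text{while}\qquad\mathbb E[I_t\alpha_t]=\gamma\,\mathbb E\alpha_t.$$

Substitute (9) and (10) into (8), and use the second part of Lemma 3. The coefficient of $\gamma\,\mathbb E\sum_t\alpha_t$ is $3cl+(\mu+c)l+2cl=\kappa$. The remaining constant is $(\mu+3c)l\le\kappa$. ∎

## V. Spectrum Monitoring Algorithms with Optimal Regret Rate

### A. StepWatch-I

*1) Algorithm Design:* StepWatch-I keeps $n_t=n$ throughout.

*2) Performance Analysis:* The regret per timeslot is bounded by a convex combination of the two prices.

**Theorem 2.** *Against any adaptive MUs, for any $n\in\{0,\dots,N\}$ and $\gamma\in(0,1]$, StepWatch-I satisfies*

$$\mathbb ER\le T\max\{u_n,\ d_n+\gamma\kappa\}+(4r+c)\,l\sqrt{KT\ln K/\gamma}+\kappa.$$

*Proof.* Each summand in Lemma 4 is at most $(1-\alpha_t)u_n+\alpha_t(d_n+\gamma\kappa)$. ∎

**Corollary 1.** *Take $n=n^*$. For rising costs, $\gamma=(u_{n^*}-d_{n^*})/\kappa$ gives $\mathbb ER\le\rho T+O(\sqrt T)$. For flat costs, $\gamma=T^{-1/3}$ gives $\mathbb ER\le\rho T+O(T^{2/3})$.*

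*Proof.* Substitute into Theorem 2 and use Lemma 1. ∎

*Remark.* The cost of probing is added only to the price of staying. When hopping is the larger price, the monitor can probe at a constant rate without increasing the linear term.

### B. StepWatch-II

*1) Algorithm Design:* The value $n^*$ depends on $M$ and $p$, which may be unknown. StepWatch-II starts with $n=0$. It enlarges the window when the measured price of staying exceeds the next price of hopping.

Set $\gamma=T^{-1/3}$ and $H=4rlT^{2/3}\sqrt{\ln T}$, and start a counter at zero. After timeslot $t$, compute

$$\hat D_t=\frac{rI_t(1-I_{t-1})}{\gamma}\sum_{k\in X_t\setminus X_{t-1}}\frac{b_{t,k}}{w_{t,k}}\,y_{t,k}.$$

If $n_t<N$, add $\hat D_t-\alpha_tu_{n_t+1}$ to the counter. If the counter now exceeds $H$, increase $n$ by one and reset the counter to zero. The counter increases only at probes, so $n$ changes only when the framework permits.

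*2) Performance Analysis:*

**Theorem 3.** *StepWatch-II uses neither $M$ nor $p$. Against any adaptive MUs, it satisfies $\mathbb ER\le\rho T+O(T^{2/3}\sqrt{\ln T})$.*

*Proof.* We have $\mathbb E_t\hat D_t=D_t$, $0\le\hat D_t\le rl/\gamma$, and $\mathbb E_t\hat D_t^2\le r^2l^2/\gamma$. For large $T$, apply (3) with $a=rlT^{1/3}$, $v=r^2l^2T^{4/3}$ and $\lambda=H/2$. With probability at least $1-2/T$,

$$\Big|\sum_{t\in J}(\hat D_t-D_t)\Big|<H\quad\text{for every interval }J.$$

Assume this event, and let $J$ be the interval on which $n_t=n$, for some $n<N$.

If $J$ ends with an enlargement, then $\sum_{t\in J}(D_t-\alpha_tu_{n+1})>0$. Since $D_t\le\alpha_td_n$, this forces $d_n>u_{n+1}$, and Lemma 1 gives $u_{n+1}\le\rho$. As $u_0=0$, we conclude that $u_{n_t}\le\rho$ at all times.

The counter never exceeds $H+rl/\gamma$. Combining this with $D_t\le\alpha_td_n$,

$$\sum_{t\in J}D_t\le\min\{u_{n+1},d_n\}\sum_{t\in J}\alpha_t+2H+\frac{rl}\gamma\le\rho\sum_{t\in J}\alpha_t+2H+\frac{rl}\gamma.$$

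When $n_t=N$, we have $D_t=0$. Summing over the intervals gives

$$\sum_t\big[(1-\alpha_t)u_{n_t}+D_t\big]\le\rho T+N(2H+rl/\gamma).$$

On the complementary event this sum is at most $\kappa T$, which contributes at most $2\kappa$ in expectation. Lemma 4 completes the proof. ∎

## VI. Spectrum Monitoring Algorithm with Polylogarithmic Remainder

For saturated costs, it suffices to keep the number of missed attacks on every channel close to or below $\sigma T$, where $\sigma=m/(l+m)$. At most $l+m$ channels can be near this limit at once, so coarse estimates identify them.

*1) Algorithm Design:* The algorithm, called Rotation, uses

$$\epsilon=\frac{m}{4(l+m)(l+m+1)},\qquad\Lambda=\Big\lceil\frac{8K\ln T}{lp\epsilon^2}\Big\rceil,\qquad\gamma_t=\min\{1,\Lambda/t\}.$$

In timeslot $t$ it has a scheduled strategy $Y_t$. With probability $\gamma_t$ it probes a uniformly random strategy, in which case $I_t=1$. Otherwise it plays $Y_t$ and $I_t=0$. The number of attacks missed by the schedule, and its estimate, are

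$$U_k(t)=\sum_{i\le t}A_{i,k}(1-Y_{i,k}),\qquad \hat U_k(t)=\sum_{i\le t}\frac{KI_i\,y_{i,k}(1-Y_{i,k})}{lp\gamma_i}.$$

The first $\Lambda$ timeslots schedule $X_0$. The rest are divided into epochs. An epoch beginning after timeslot $t$ is built as follows.

1. Its length $L$ is the largest multiple of $l+m$ not exceeding $\min\{2\epsilon t,T-t\}$.
2. Its window consists of the $l+m$ channels with the largest $\hat U_k(t)$, arranged in a cycle.
3. Each of the $l+m$ arcs of $l$ consecutive channels is scheduled for $L/(l+m)$ consecutive timeslots.

When fewer than $l+m$ timeslots remain, the schedule stays fixed.

*2) Performance Analysis:*

**Theorem 4.** *Against any adaptive MUs, Rotation satisfies $\mathbb ER\le\frac{\mu lm}{l+m}T+O(\ln^2T)$.*

*Proof.* Fix $k$ and $t\ge\Lambda$, and put $a=Kt/(lp\Lambda)$. Up to time $t$, the increments of $\hat U_k-U_k$ are martingale differences whose absolute values and conditional variances are at most $a$. Apply (3) with $v=at$ and $\lambda=\epsilon t$, and take a union bound. With probability at least $1-2K/T$,

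$$|\hat U_k(t)-U_k(t)|\le\epsilon t\quad\text{for all }k\text{ and }\Lambda\le t\le T.$$

On this event, we claim that $U_k(t)\le\sigma t+\Lambda$ at every epoch boundary. This holds at $t=\Lambda$. A channel in the window is unscheduled for exactly $\sigma L$ timeslots of the epoch, so the claim is preserved for it.

If $k$ is outside the window, every window channel $k'$ satisfies $U_{k'}(t)\ge U_k(t)-2\epsilon t$. At most $m$ attacks are missed per timeslot, so $(l+m+1)(U_k(t)-2\epsilon t)\le mt$. Therefore

$$U_k(t+L)\le\frac{mt}{l+m+1}+4\epsilon t=\sigma t.$$

This proves the claim. Including the last timeslots and the failure event, $\mathbb E\max_kU_k(T)\le\sigma T+\Lambda+3K$.

Since $\epsilon\Lambda\ge l+m$, every epoch but the last has $L\ge\epsilon t$. The schedule thus changes $O(\ln T)$ times. Each probe adds at most $(\mu+2c)l$ to the regret, so

$$R\le\mu l\max_kU_k(T)+(\mu+2c)l\sum_tI_t+O(\ln T).$$

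The expected number of probes is at most $\Lambda(1+\ln T)=O(\ln^2T)$. ∎

## VII. Lower Bounds on Weak Regret

All our attacks use the following construction. Fix $n\in\{m,\dots,N\}$ and $W=\{1,\dots,l+n\}$. Let $C_t$ consist of the $n$ smallest channels in $W\setminus X_{t-1}$. The set $A_t$ depends only on $C_t$ and fresh randomness shared by the MUs. Sharing is inessential, since against any given algorithm some fixed value of the randomness does at least as well.

Define $z_k=k$ for $k<l+n$, $z_{l+n}=-\sum_{k<l+n}k$, and $z_k=0$ outside $W$. On $W$ these are distinct nonzero integers with sum zero. Put

$$Z=\sum_t\langle z,A_t\rangle,\qquad\zeta=\frac1{(l+n)\|z\|_\infty}.$$

The statistic $Z$ measures an imbalance in the attack counts, which the best fixed strategy can exploit.

**Lemma 5.** *Suppose that the conditional mean of $A_t$ given the past is $a_t+\beta\mathbf 1_W$, where $\beta\ge0$ and $a_t$ is supported on $C_t$, has entries in $[0,\bar a]$, and has sum $g$. Then every algorithm satisfies*

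$$\mathbb ER\ge\frac{\mu lg}{l+n}T+(c-\mu\bar a)\,\mathbb EV+\mu\zeta\,\mathbb E|Z|.$$

*Proof.* Let $\bar w=\frac l{l+n}\mathbf 1_W$. Both $\bar w+\zeta z$ and $\bar w-\zeta z$ lie in $\mathcal P$. Hence

$$\max_s\sum_t\langle s,A_t\rangle\ge\sum_t\langle\bar w,A_t\rangle+\zeta|Z|.$$

Given the past, $A_t$ and $X_t$ are independent. The claim now follows from

$$\langle\bar w-X_t,\mathbf 1_W\rangle\ge0,\qquad\langle\bar w,a_t\rangle=\frac{lg}{l+n},\qquad\langle X_t,a_t\rangle\le\bar a\,|X_t\setminus X_{t-1}|.\qquad∎$$

### A. The Linear Term

**Theorem 5.** *For every $T$, $R_T^*\ge\rho T$.*

*Proof.* Let $n$ attain the maximum in (1), and let $\pi=\min\{1,cn/(\mu m)\}$. With probability $\pi$, attack a uniformly random $m$-subset of $C_t$. Otherwise do not attack. Lemma 5 applies with $\mu g=\min\{cn,\mu m\}$ and $\bar a=\pi m/n\le c/\mu$. ∎

**Corollary 2.** *There are deterministic adaptive MUs against whom every algorithm satisfies $\mathbb ER\ge\frac{\mu lm}{l+m}T-\mu\,\mathbb EV$. In particular, batches of length $\Theta(T^{1/3})$ lead to expected weak regret at least $\frac{\mu lm}{l+m}T-O(T^{2/3})$.*

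*Proof.* Take $n=m$ and $A_t=C_t$ in Lemma 5. ∎

In the next two proofs, the *view* consists of the monitor's random seed and $y_1,\dots,y_T$. It determines all strategies $X_t$ and all sets $C_t$.

### B. Flat Segments

**Theorem 6.** *For flat costs, $R_T^*\ge\rho T+\Omega(T^{2/3})$.*

*Proof.* Take $n=n^*+1$. Then $n>m$, $cn>\mu m$, and $\rho=\mu lm/(l+n)$. Put $\epsilon=T^{-1/3}$ and $J=\binom nm$. Consider two attacks.

- In attack 0, $A_t$ is a uniformly random $m$-subset of $C_t$.
- In attack 1, with probability $\epsilon$, $A_t$ is the $m$-subset of $C_t$ maximizing $\langle z,\cdot\rangle$. Otherwise it is uniform.

Write $\mathbb E^i$ for expectation and $Q_i$ for the law of the view under attack $i$. Let $\Delta=(c-\mu m/n)/2>0$. For large $T$, Lemma 5 with $g=m$ and $\bar a=m/n+\epsilon$ gives

$$\mathbb E^iR\ge\rho T+\Delta\,\mathbb E^iV+\mu\zeta\,\mathbb E^i|Z|,\qquad i=0,1.\tag{11}$$

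If $\mathbb E^1V\ge T^{2/3}/(2J)$, we are done. Assume otherwise.

When $X_t=X_{t-1}$, we have $y_t=0$ under both attacks. In any other timeslot, the conditional Kullback–Leibler divergence of $y_t$ is at most that of $A_t$. The latter is at most the $\chi^2$ divergence of attack 1 from attack 0, which is $\epsilon^2(J-1)$. By the chain rule,

$$\mathrm{KL}(Q_1\|Q_0)\le\epsilon^2J\,\mathbb E^1V\le\tfrac12.$$

By Pinsker's inequality, the total variation distance between $Q_0$ and $Q_1$ is at most $1/2$.

Let $\phi_i(C)$ be the mean of $\langle z,A_t\rangle$ under attack $i$ when $C_t=C$. The $J$ subset sums are integers and are not all equal, so $\phi_1(C)-\phi_0(C)\ge\epsilon/J$. Set $Z_i=\sum_t\phi_i(C_t)$, which is a function of the view. Every view satisfies $|Z_0|+|Z_1|\ge\epsilon T/J$. Integrating against the measure $\min\{Q_0,Q_1\}$, which has mass at least $1/2$, gives

$$\mathbb E^0|Z_0|+\mathbb E^1|Z_1|\ge\frac{T^{2/3}}{2J}.$$

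Under attack $i$, $Z-Z_i$ is a sum of bounded martingale differences, so $\mathbb E^i|Z-Z_i|=O(\sqrt T)$. Thus $\mathbb E^i|Z|=\Omega(T^{2/3})$ for at least one $i$, and (11) completes the proof. ∎

### C. Rising Segments

The monitor influences the attacks, so it might try to steer $Z$ toward zero. We show that enough of the randomness in $Z$ remains hidden to prevent this.

**Theorem 7.** *For rising costs, if $p<1$ or $cn^*<\mu m$, then $R_T^*\ge\rho T+\Omega(\sqrt T)$.*

*Proof.* Take $n=n^*$ and $\pi=cn/(\mu m)\le1$. With probability $\pi$, attack a uniformly random $m$-subset of $C_t$. Otherwise choose $A_t$ uniformly among the empty set and the singletons of $W$. Lemma 5 applies with $\mu g=cn$, $\bar a=c/\mu$ and $\beta=(1-\pi)/(l+n+1)$. It gives

$$\mathbb ER\ge\rho T+\mu\zeta\,\mathbb E|Z|.$$

For a fixed seed, the joint probability of attacks and detections is

$$\prod_t\Pr[A_t\mid C_t]\,\Pr[y_t\mid A_t,X_t].$$

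Conditioned on the view, the sets $A_1,\dots,A_T$ are therefore independent, and the law of $A_t$ is proportional to the $t$-th factor.

There is a constant $\delta>0$ with the following property. Whatever $C_t$ and $X_t$ are, two sets with different values of $\langle z,\cdot\rangle$ each make this factor at least $\delta$ when $y_t=0$.

- If $\pi<1$, take $\emptyset$ and $\{k\}$ for some $k\in W\setminus X_t$.
- If $\pi=1$, then $p<1$ by assumption, and $n>m$ because $c<\mu$. Take two $m$-subsets of $C_t$ that differ by one exchange. Each escapes detection with probability at least $(1-p)^m$.

It follows that $\Pr[y_t=0]\ge\delta$. On that event, both sets have conditional probability at least $\delta$ given the view. Since $z$ is integral, the conditional variance of $\langle z,A_t\rangle$ is then at least $\delta/4$.

Let $Z'$ be a conditionally independent copy of $Z$ given the view, and put $\Xi=Z-Z'$. Conditionally, $\Xi$ is a sum of $T$ independent, symmetric, bounded variables. Hence $\mathbb E\Xi^2\ge\delta^2T/2$ and $\mathbb E\Xi^4=O(T^2)$. By Hölder's inequality,

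$$2\,\mathbb E|Z|\ge\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{(\mathbb E\Xi^4)^{1/2}}=\Omega(\sqrt T).\qquad∎$$

This completes the proof of Theorem 1.

## VIII. Performance Evaluation

We evaluate Theorem 1 at the parameters used in [1]: $K=10$, $l=M=2$, $r=0.3$ and $p=0.9$. Here $\mu=0.27$, and there are six flat segments below the top step. The entries of Table I are computed from the theorem, not simulated.

**Table I. Minimax weak regret for several switching costs**

| Cost $c$ | Type | Rate $\rho$ | $R_T^*-\rho T$ |
|---|---|---|---|
| 0.03 | rising | 0.048 | $\Theta(\sqrt T)$ |
| 0.14 | flat | 0.180 | $\Theta(T^{2/3})$ |
| 0.16 | rising | 0.192 | $\Theta(\sqrt T)$ |
| 0.20 | flat | 0.216 | $\Theta(T^{2/3})$ |
| 0.25 | rising | 0.250 | $\Theta(\sqrt T)$ |
| 0.30 | saturated | 0.270 | $O(\ln^2T)$ |

The simulations in [1] use $c=0.03$. By Corollary 2, adaptive MUs can force SpecWatch to an asymptotic weak regret of at least $0.27$ per timeslot at this cost. Both StepWatch algorithms guarantee the optimal $0.048$.

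## IX. Conclusion

We determined the minimax rate of weak regret for spectrum monitoring against adaptive MUs. The rate is a staircase in the switching cost, and it can be attained without knowing the number of MUs or the detection probability. The remainder has order $\sqrt T$ on rising segments, where probing does not raise the rate, and order $T^{2/3}$ on flat segments, where it does.

Two finer questions remain open. At the finitely many exceptional costs in Theorem 1, we have shown only that the remainder lies between $0$ and $O(\sqrt T)$. For saturated costs, we have not shown that $O(\ln^2T)$ is the best possible order.
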